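# What Does Guidance Sample? A Classification for Well-Trained Autoregressive Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive flows such as STARFlow are trained by maximum likelihood but sampled with token-wise classifier-free guidance. We determine which distributions this produces in the limit of growing dimension and vanishing excess loss, for finite-precision data, a fixed number of classes and unrestricted networks.

1. For STARFlow's guidance formula without variance clipping, the attainable distributions are exactly those generated by Skorokhod embeddings of the data's log-likelihood ratio. Five shallow blocks realize each of them, with or without clipping.
2. With deterministic labels, the largest amplification of an event under the unclipped rule follows one explicit curve, whatever the data and the model. Every distribution on images below this curve is attainable.
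3. No single-pass rule acting on the deep block removes this ambiguity. If its limiting output lies on the data and is determined by the data, it is a fixed mixture of the unguided classes.

We also prove a dimension-free upper bound at finite error, which covers learned variances, clipping and any number of conditions.

## 1 Introduction

Normalizing flows have recently become competitive image generators. TARFlow (Zhai et al., 2024) stacks affine autoregressive blocks built from Transformers. STARFlow (Gu et al., 2025) scales it with a *deep–shallow* design, in which a few unconditioned blocks form an invertible tokenizer and one conditioned block predicts Gaussian tokens. Both offer exact maximum-likelihood training. Yet their best samples come from *guidance*, which modifies the trained distribution one token at a time.

Gu et al. sought a principled form of guidance. Following Ho and Salimans (2022), they start from the tilted density $p_c^{1+\omega}p_u^{-\omega}$, where $p_c$ is conditional and $p_u$ unconditional, and compute this tilt exactly for one Gaussian token. What the resulting sampler does to a whole image was left open.

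The question has a feature that is absent from diffusion with a fixed noising process. There, the data determine the exact scores and hence the guided distribution. A flow *learns its own coordinates*. Two flows can agree on every conditional and unconditional density and still have different next-token predictions. We therefore ask: **what does likelihood training determine about guided samples?**

We answer this for finitely many classes, in the limit of high dimension and vanishing excess loss. Fitting every class with Gaussian tokens forces the evidence for a class to arrive in small steps, so that it becomes a stopped Brownian motion. The data fix the law of the stopping position. The tokenizer can choose the stopping rule, and which images are reached early. For the unclipped rule this gives a necessary and sufficient description of the guided distribution (§3.1), which is explicit for deterministic labels (§3.2).

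The remaining freedom is large. Take 1000 equally likely deterministic classes and weight $\omega=3$. In high enough dimension, any attribute held by 1% of a class can appear in under 0.1% or over 99.9% of guided samples, at arbitrarily small excess loss. We show that no other single-pass rule makes the output a function of the data, except by merely mixing classes (§3.3). Finally, we bound the effect of guidance at finite error (§3.4).

## 2 Preliminaries

### 2.1 Deep–Shallow Autoregressive Flows

**Data.** There are $K\ge2$ classes with prior probabilities $\pi_a>0$ and laws $P_a$ on $\mathbb R^D$. The unconditional law is $P_u=\sum_a\pi_aP_a$. The data have *finite precision*: there are finitely many images $j$, each a half-open cube of a common grid with $P_u(j)>0$, and every $P_a$ is uniform within each cube. This is ordinary uniform dequantization. For the class $c$ being guided, put

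$$w_a(j)=\frac{\pi_aP_a(j)}{P_u(j)},\qquad L^*(j)=\log\frac{P_c(j)}{P_u(j)}\le I:=\log\frac1{\pi_c}.$$

Labels are *deterministic* if every posterior vector $w(j)$ is one-hot.

**Models.** An affine autoregressive block maps $x_d$ to $(x_d-\mu(x_{<d}))/\sigma(x_{<d})$, in forward or reverse order. A model has two parts.

- The *tokenizer* $f$ is a stack of such blocks that does not see the label.
- The *deep block* predicts $y=f(x)$ through heads $q_{a,d}=\mathcal N(\mu_a(y_{<d}),\sigma_a^2(y_{<d}))$, for $a\in\{1,\dots,K,u\}$.

Tokens are scalar, and $\mu$ and $\sigma>0$ are arbitrary measurable functions. Write $q_a=\prod_dq_{a,d}$, and $Q_a$ for the corresponding law. We identify laws on tokens and on data through $f$. The excess negative log-likelihood is

$$\varepsilon=\mathrm{KL}(P_u\|Q_u)+\sum_a\pi_a\,\mathrm{KL}(P_a\|Q_a).$$

A sequence of models is **well trained** if $K$ and $\pi$ are fixed and $\varepsilon_n\to0$. The data and the dimension $D_n$ may vary with $n$, and we often omit this index.

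### 2.2 Token-wise Guidance

Fix $\omega>0$. Guidance draws token $d$ from $g_d\propto q_{c,d}^{1+\omega}q_{u,d}^{-\omega}$. By Proposition 2 of Gu et al. (2025), this is the Gaussian with

$$\tilde\mu=\mu_c+\frac{\omega s}{1+\omega-\omega s}(\mu_c-\mu_u),\qquad \tilde\sigma^2=\frac{\sigma_c^2}{1+\omega-\omega s},\qquad s=\frac{\sigma_c^2}{\sigma_u^2}.\tag{1}$$

If the denominator is not positive, we allow any nondegenerate Gaussian instead. Let $g=\prod_d g_d$, let $G$ be the guided law, and let $\bar G$ be the law of the grid cube containing the sample.

STARFlow's implementation replaces $s$ by $\min(s,1)$, and we call the resulting law $G^{\rm clip}$. A model is *ordered* if $\sigma_c\le\sigma_u$ everywhere, in which case $G^{\rm clip}=G$.

### 2.3 Stopped Brownian Motion

Let $X_t=B_t+t/2$ for a standard Brownian motion $B$, and set $\lambda=\omega(1+\omega)/2$. Let $\mathcal S$ be the set of laws of $(X_\tau,\tau)$, where $\tau$ is an almost surely finite stopping time that may use an independent uniform variable. Such a $\tau$ is a *Skorokhod embedding* of the law of $X_\tau$.

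We use two standard facts (Baxter and Chacon, 1977; Beiglböck et al., 2017, §3). Stopping in a larger filtration for which $B$ remains Brownian gives no further joint laws of $(B,\tau)$. Also, these joint laws form a weakly closed set, so $\mathcal S$ is weakly closed.

Let $\tau_J$ be the first time $X$ reaches $J>0$. Define

$$R_J=e^{\omega J-\lambda\tau_J},\qquad \Gamma_J(p)=\inf_{k>0}\big\{kp+\mathbb E(R_J-k)_+\big\}.$$

Then $\mathbb ER_J=1$, and $\Gamma_J(p)$ is the largest value of $\mathbb E[R_J;A]$ over events of probability at most $p$. By Girsanov's theorem, weighting by $R_J$ changes the drift to $\frac12+\omega$. Hence this concave curve is given explicitly by

$$\Gamma_J\big(F_{1/2}(J,t)\big)=F_{1/2+\omega}(J,t),\qquad F_v(J,t)=\Phi\Big(\frac{vt-J}{\sqrt t}\Big)+e^{2vJ}\Phi\Big(\frac{-vt-J}{\sqrt t}\Big).\tag{2}$$

Here $\Phi$ is the normal distribution function, and $F_v(J,\cdot)$ is the distribution function of the passage time under drift $v$.

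## 3 Guidance in Well-Trained Flows

### 3.1 Which Distributions Can Guidance Sample?

Consider finite-precision data sets in dimensions $D_n\to\infty$, with $K$, $\pi$ and $\omega$ fixed. Let $T_n\ll P_c$ be any target laws on their images, and put $r_n(j)=T_n(j)/P_c(j)$.

> **Theorem 1 (Classification).** Suppose that $(L^*,r_n)$ converges in law under $P_c$ to $(L,r)$. The following are equivalent for the unclipped rule (1).
>
> (i) Some well-trained sequence of models has $\mathrm{TV}(\bar G_n,T_n)\to0$.
>
> (ii) The pair $(L,r)$ can be coupled with a variable $\tau$ so that the law of $(L,\tau)$ is in $\mathcal S$ and
> $$r=\mathbb E\big[e^{\omega L-\lambda\tau}\mid L,r\big].\tag{3}$$
>
> If (ii) holds, the models in (i) can be chosen with five alternating shallow blocks and unit variances in the deep block. The clipped rule then attains $T_n$ as well.

The assumptions on the targets lose no generality. The pair $(L^*,r_n)$ is always tight, so it converges along subsequences. The proof also shows that $G_n$ puts vanishing mass outside the support of $P_c$.

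The intended tilt has $r\propto e^{\omega L}$. Guidance multiplies it by $e^{-\lambda\tau}$, which favors images whose tokens deliver the class evidence with little fluctuation. The conditional expectation appears because the tokenizer can mix different values of $\tau$ within one image cube.

*Sketch of Proof.* A well-trained unconditional head must be close to a mixture of the $K$ conditional heads. A finite Gaussian mixture is Gaussian only if its components coincide, so every token carries little evidence. A time change then gives (ii). Conversely, we run any given embedding inside the deep block and use the shallow blocks to assign its paths to images. Complete proofs are in Appendices A.2–A.4.

### 3.2 Deterministic Labels

If each image has one label, the intended tilt is $P_c$ itself. The whole effect of guidance then comes from $\tau$, and the only embedding is $\tau=\tau_I$.

> **Theorem 2 (Universal strength, arbitrary direction).** Assume finite-precision data and deterministic labels.
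>
> (a) For every well-trained sequence and every $p\in[0,1]$, the unclipped rule satisfies
> $$\sup\{G_n(A):A\subset\mathbb R^{D_n}\text{ Borel},\ P_c(A)\le p\}\longrightarrow\Gamma_I(p).$$
>
> (b) For each $\eta>0$ there is $D_0=D_0(\pi,\omega,\eta)$ with the following property. Take any data set in dimension $D\ge D_0$, and any law $T$ on its images with
> $$T(A)\le\Gamma_I(P_c(A))\quad\text{for every set }A\text{ of images}.$$
> Then some model with five shallow blocks and unit variances has $\varepsilon\le\eta$ and $\mathrm{TV}(\bar G,T)\le\eta$.

*Proof.* See Appendix A.5. □

The limit in (a) holds for *every* well-trained sequence and depends only on $\omega$ and $\pi_c$. Its maximizing events may be finer than the image grid, which is why (b) includes targets strictly below the curve. The threshold $D_0$ does not depend on the number of images or on their probabilities.

### 3.3 Can Another Rule Do Better?

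A *single-pass rule* draws each token using the earlier tokens, private randomness, and the outputs of all $K+1$ heads on the prefixes generated so far. It may know $D$, $\pi$ and $c$. It does not inspect the tokenizer or evaluate other prefixes. This class includes both versions of (1), and any schedule, guidance interval, nonlinear extrapolation or posterior feedback in the deep block.

Fix finitely many abstract images with their probabilities and posteriors. They can be placed in any $\mathbb R^D$ as distinct grid cubes. Call a rule **identifiable** if, for every such data set with prior $\pi$, its output converges to one and the same probability law on the images along all well-trained sequences.

> **Theorem 3 (Identifiable rules only mix classes).** If a single-pass rule is identifiable, its limiting output is $\sum_a\alpha_aP_a$, for a probability vector $\alpha$ that does not depend on the data set.

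Conversely, any such mixture is obtained by drawing a class from $\alpha$ and sampling it without guidance. The tilt is not of this form, so no single-pass rule samples it on all well-trained flows.

*Sketch of Proof.* Let an uninformative first token select between two models. The rule cannot tell which sign selects which model, and this forces its output to be affine in the data distribution. An affine output supported on the data can only reweight classes. The complete proof is in Appendix A.6.

### 3.4 Moving to Finite Error and Learned Variances

The small steps in Theorem 1 come from fitting finitely many classes almost exactly. With free-form captions or finite error, one token can carry much evidence, including through its variance. The Brownian curve still gives an upper bound. This result involves only the heads for $c$ and $u$.

> **Theorem 4 (Upper bound at finite error).** Take any model and any number $I\ge0$, and let $\delta=\int(q_c-e^Iq_u)_+$. Let $A$ be any event.
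>
> (a) If the model is ordered, then for every $J>I$,
> $$G(A)\le\Gamma_J\Big(Q_c(A)+\frac{\delta}{1-e^{I-J}}\Big).$$
>
> (b) For arbitrary variances and every $x>0$,
> $$G^{\rm clip}(A)\le\Gamma_{I+x+2}\big(Q_c(A)+21\delta\big)+e^{-x}.$$

For $I=\log(1/\pi_c)$, the inequality $P_c\le e^IP_u$ gives

$$\delta\le\mathrm{TV}(P_c,Q_c)+\mathrm{TV}(P_u,Q_u)/\pi_c.\tag{4}$$

As these errors vanish, (a) recovers $\Gamma_I$, which cannot be lowered by Theorem 2(b).

*Sketch of Proof.* When $s\le1$, the evidence in a token is the increment of a Lévy process with no upward jumps. A generator comparison shows that downward jumps cannot increase $\mathbb E(dG/dQ_c-k)_+$ beyond its Brownian value before the evidence reaches $J$. The complete proof is in Appendix A.7.

### 3.5 Applications

**Frequencies of attributes.** Under deterministic labels, let a set of images have $P_c$-probability $p$. Apply Theorem 2 to targets whose ratio $r$ is constant on the set and on its complement. The attainable limiting frequencies are exactly

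$$[\,1-\Gamma_I(1-p),\ \Gamma_I(p)\,].$$

For $\pi_c=10^{-3}$ and $\omega=3$, taking $t=3.9$ in (2) gives $\Gamma_I(0.01)>0.999$. This is the example in the introduction.

**An obstruction to exact tilting.** Fix a data set with $w_c(j)>0$ for all $j$. Then $L$ is bounded and $\mathbb Ee^{-L}=1$. So $e^{-X_{t\wedge\tau}}=\mathbb E[e^{-L}\mid\mathcal F_t]$, and $X$ is bounded up to time $\tau$. Stopping the martingale $e^{-(1+\omega)X_t-\lambda t}$ and using (3) gives $\mathbb E_Te^{-(1+2\omega)L^*}=1$ for every attainable $T$. Even with the best tokenizer, the unclipped rule can therefore approach the tilt only if

$$\mathbb E_{P_c}e^{\omega L^*}=\mathbb E_{P_c}e^{-(1+\omega)L^*}.$$

**Comparison of guidance formulas.** TARFlow uses $\tilde\sigma=\sigma_c+\omega(\sigma_c-\sigma_u)$. Take one token with equal means and let $\sigma_c/\sigma_u\downarrow\omega/(1+\omega)$. The guided law collapses to a point, although $q_c/q_u\le1+1/\omega$. Theorem 4 excludes such a collapse for STARFlow's rule.

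## 4 Related Work

**Guidance in Diffusion Models.** Bradley and Nakkiran (2024) and Chidambaram et al. (2024) show that diffusion guidance does not sample the tilt. Wu et al. (2024), Pavasovic et al. (2025) and Ventura et al. (2026) analyze Gaussian and Gaussian-mixture data. Li and Jiao (2025) treat general data and prove that guidance lowers the mean reciprocal class posterior. Their reciprocal-posterior martingale is our $e^{-L}$. The factor $e^{-\lambda\tau}$ is the counterpart of the Feynman–Kac correction of Skreta et al. (2025). Luo et al. (2026) study how guidance activates score errors. The ambiguity classified here comes from learned coordinates and persists as the error vanishes.

**Autoregressive Models and Flows.** The gap between local and global normalization is well known, for example in temperature scaling (Shih et al., 2023). Zhou et al. (2026) study guidance in autoregressive image generation. Universality results for flows (Koehler et al., 2021; Draxler et al., 2024) concern the unguided law. Our tokenizer borrows from Koehler et al. the idea of storing a cell index in another coordinate. We know of no earlier classification of guided laws over well-trained flows.

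**Stochastic Analysis.** Describing all continuous martingales with a given terminal law through Skorokhod embeddings is the method of robust hedging (Hobson, 1998). Our deep block discretizes the drift representation of Föllmer (1985).

## 5 Conclusion and Limitation

For finitely many classes and finite-precision data, we have classified the limiting distributions of unclipped guidance on well-trained deep–shallow flows. With deterministic labels, likelihood fixes how strongly guidance concentrates probability and leaves open which images benefit. An explanation of why guidance improves perceived quality must therefore use something further, such as the bias of the optimizer or the structure of the remaining error.

Theorems 1–3 are asymptotic. They do not bound $D_0$, network size or conditioning, and they do not say which tokenizer gradient descent selects. They assume uniform dequantization, whereas STARFlow adds Gaussian noise. When clipping is active or the number of conditions is unbounded, we have the upper bound of Theorem 4 but no full classification.

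# Appendix

## A Derivations

### A.1 Basic Facts

**One token.** Fix a prefix and put $z=(y_d-\mu_c)/\sigma_c$ and $m=(\mu_c-\mu_u)/\sigma_c$. Under $Q_c$, the variable $z$ is standard normal, and

$$\ell_d:=\log\frac{q_{c,d}}{q_{u,d}}=-\tfrac12\log s-\tfrac12z^2+\tfrac s2(z+m)^2.$$

Its conditional mean is $\kappa_d=\frac12(s-1-\log s+sm^2)$. Its conditional log-moment generating function is

$$\Lambda_d(\theta)=-\tfrac\theta2\log s-\tfrac12\log\big(1+\theta(1-s)\big)+\frac{\theta(1+\theta)sm^2}{2(1+\theta(1-s))}.$$

As $\kappa_d\to0$, both $\kappa_d$ and $\Lambda_d(\omega)/(2\lambda)$ equal $(1+o(1))\big((1-s)^2/4+m^2/2\big)$. Hence, uniformly,

$$\Lambda_d(\omega)=(2\lambda+o(1))\,\kappa_d.\tag{5}$$

Let $L_d=\ell_1+\dots+\ell_d$. On paths where all denominators in (1) are positive,

$$\frac{dG}{dQ_c}=\exp\Big(\omega L_D-\sum_d\Lambda_d(\omega)\Big).\tag{6}$$

**A maximal inequality.** The process $e^{-L_d}$ is a $Q_c$-martingale, and $\delta=\mathbb E_{Q_c}(1-e^{I-L_D})_+$. Let $E$ be the event that $L$ reaches $[J,\infty)$, where $J>I$. Optional stopping gives

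$$\delta\ge\mathbb E[1-e^{I-L_D};E]\ge(1-e^{I-J})\Pr(E).\tag{7}$$

The same holds for any right-continuous interpolation of $L$ that keeps $e^{-L}$ a martingale.

**Embeddings bounded above.** Suppose $\tau<\infty$ and $X_\tau\le I$ almost surely. Since $e^{-X}$ is a nonnegative martingale,

$$e^{-X_{t\wedge\tau}}\ge\mathbb E[e^{-X_\tau}\mid\mathcal F_{t\wedge\tau}]\ge e^{-I}.$$

Thus $X\le I$ on $[0,\tau]$. As $X$ exceeds $I$ immediately after $\tau_I$, we obtain

$$\tau\le\tau_I,\qquad \mathbb E\,e^{\omega X_\tau-\lambda\tau}=1.\tag{8}$$

The second claim holds because the stopped exponential martingale is bounded.

### A.2 Proof of Theorem 1: Necessity

Take any well-trained sequence. By Pinsker's inequality, $\mathrm{TV}(P_a,Q_a)\to0$ for every $a$, including $u$. So the ratio of model density to data density tends to one in $P_a$-probability. Since $P_c\le P_u/\pi_c$, it follows that $L_D-L^*\to0$ in probability under $P_c$, and hence under $Q_c$. Here we set $L^*=r_n=0$ off the support of $P_c$. Also $\delta\to0$ by (4).

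**Step 1: Every token carries little evidence.** Let $M=\sum_a\pi_aQ_a$, so that $\mathrm{TV}(M,Q_u)\to0$. Its next-token law is $M_d=\sum_a\hat w_{a,d}\,q_{a,d}$, where $\hat w_{a,d}$ is the posterior given the prefix.

Fix $\eta>0$. Let $E$ be the event that $\mathrm{TV}(M_d,q_{u,d})>\eta$ for some $d$. At the first such $d$, let $A_d$ be the set where $M_d$ has the larger density, and let $E'=E\cap\{y_d\in A_d\}$. Then

$$M(E')\ge\mathbb E_M[1_E\,q_{u,d}(A_d)]+\eta M(E)\ge Q_u(E')-\mathrm{TV}(M,Q_u)+\eta M(E).$$

Thus $M(E)\le2\,\mathrm{TV}(M,Q_u)/\eta\to0$, and $Q_c(E)\le M(E)/\pi_c\to0$.

Under $Q_c$, the process $1/\hat w_{c,d}$ is a positive martingale with mean $1/\pi_c$. Hence $\min_d\hat w_{c,d}\ge\gamma$ except with probability $\gamma/\pi_c$.

We claim that if $K$-component Gaussian mixtures converge in total variation to $\mathcal N(0,1)$, then any component of weight at least $\gamma$ has parameters converging to $(0,1)$. Pass to a subsequence on which the weights converge, and discard components whose weight vanishes. The others can neither lose mass to infinity nor concentrate at a point, so along a further subsequence they converge to nondegenerate Gaussians. Distinct Gaussian densities are linearly independent (Teicher, 1963), so all these limits are $\mathcal N(0,1)$. This proves the claim.

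Apply the claim after standardizing $q_{u,d}$. Since $\eta$ and $\gamma$ were arbitrary,

$$\max_d\kappa_d\to0\quad\text{in }Q_c\text{-probability}.\tag{9}$$

**Step 2: An exact embedding.** Under $Q_c$, realize the standardized tokens as increments $z_d=W_d-W_{d-1}$ of a Brownian motion. Define $L_t=-\log\mathbb E[e^{-L_D}\mid\mathcal F_t]$.

For $t\in(0,1]$, put $\Delta_t=W_{d-1+t}-W_{d-1}$ and $\zeta=1/s-1$. Given the prefix, $\Delta_t$ has law $\mathcal N(0,t)$. After weighting by $e^{-\ell_d}$ it has law $\mathcal N(-tm,t+t^2\zeta)$. The log-ratio of these densities at $\Delta_t$ is $L_{d-1+t}-L_{d-1}$. Itô's formula gives

$$dL=\xi\,dW+\tfrac12\xi^2dt,\qquad \xi=\frac{m-\zeta\Delta_t}{1+t\zeta}.$$

Let $v_d$ be the integral of $\xi^2$ over step $d$. Its conditional mean is $2\kappa_d$. For small $\kappa_d$ we have $m^2+\zeta^2=O(\kappa_d)$, so its conditional second moment is at most $C\kappa_d^2$.

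Put $\tau^{(n)}=\sum_dv_d$. By the Dambis–Dubins–Schwarz theorem, $L_t=X_{\langle L\rangle_t}$, and the law of $(L_D,\tau^{(n)})$ lies in $\mathcal S$. By (7), $\Pr(\tau^{(n)}\ge\tau_{I+1})\to0$. Hence $\tau^{(n)}$ is tight.

**Step 3: The normalizers measure Brownian time.** By (9), choose $\eta_n\to0$ with $\Pr(\max_d\kappa_d>\eta_n)\to0$. Fix $S>0$. Call step $d$ *kept* if $\max_{e\le d}\kappa_e\le\eta_n$ and $\sum_{e<d}\kappa_e\le S$. This is decided before token $d$ is drawn, so

$$\mathbb E\Big(\sum_{d\text{ kept}}(v_d-2\kappa_d)\Big)^2\le C\eta_n(S+\eta_n)\to0.$$

If $\max_d\kappa_d\le\eta_n$ and some step is not kept, then $\tau^{(n)}\ge2S-o_P(1)$. By tightness this has small probability for large $S$. Therefore $\tau^{(n)}-2\sum_d\kappa_d\to0$ in probability. With (5) and (6),

$$\log\frac{dG_n}{dQ_c}=\omega L_D-\lambda\tau^{(n)}+o_P(1).$$

**Step 4: Pass to the limit.** Along a subsequence, $(L^*,r_n,\tau^{(n)})$ converges in law to some $(L,r,\tau)$. The law of $(L,\tau)$ is in $\mathcal S$ by closedness. Jointly, $dG_n/dQ_c$ converges to $R=e^{\omega L-\lambda\tau}$. Since $L\le I$, we have $R\le e^{\omega I}$, and $\mathbb ER=1$ by (8).

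Let $\tilde R_n=\min(dG_n/dQ_c,e^{\omega I})$. Then $\mathbb E_{Q_c}\tilde R_n\to1$, so the truncation removes vanishing mass. As $\tilde R_n$ is bounded and $\mathrm{TV}(P_c,Q_c)\to0$,

$$\|G_n-\tilde R_nP_c\|_1\to0.\tag{10}$$

Now assume (i). Then $\mathbb E_{P_c}\big|r_n-\mathbb E_{P_c}[\tilde R_n\mid j]\big|\to0$, and in particular $r_n$ is uniformly integrable. For bounded continuous $\psi$, the variable $\psi(L^*,r_n)$ depends only on $j$. Taking limits gives $\mathbb E[(r-R)\psi(L,r)]=0$, which is (3). □

### A.3 A Five-Block Tokenizer

A *chart* is a finite family of disjoint half-open boxes in $\mathbb R^D$. Each box has a positive weight and is tagged with an image. The weights of the boxes tagged $j$ sum to $P_u(j)$.

> **Lemma 5.** Let $D\ge2$. For every chart there is a stack $f$ of five alternating affine autoregressive blocks that maps each cube $j$ onto the union of the boxes tagged $j$. The law $f_\#P_u$ is uniform on each box and gives it its weight.

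*Proof.* Refine the chart along all box endpoints, splitting weights in proportion to volume. Its boxes are now cells of one product grid. Cut each data cube along the last coordinate into slabs, one for each box with that tag, whose masses equal the weights. It suffices to map slab $i$ affinely onto box $i$ for every $i$.

In each of the two families, the projections onto the first $D-1$ coordinates are pairwise equal or disjoint. Two blocks normalize any such family.

1. A forward block shifts $x_D$ by a constant depending on the projection. Large, well-separated shifts make all the last-coordinate intervals disjoint.
2. A reverse block reads $i$ from $x_D$ and maps the first $D-1$ coordinates affinely onto $[i,i+1)^{D-1}$.

Apply these two blocks to the slabs. A third, forward block reads $i$ from $x_1$ and maps the last interval onto that of the normalized box $i$. Then undo the two normalizing blocks of the chart, in reverse order. Where no index can be read, a block uses shift zero and scale one. By symmetry, the stack may start with either ordering. □

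### A.4 Proof of Theorem 1: Sufficiency

Assume (ii). It suffices to show that every subsequence has a further subsequence on which the infimum of $\varepsilon+\mathrm{TV}(\bar G,T_n)$, over models of the stated form, tends to zero.

**Step 1: The limiting data.** Put $h_n(j)=T_n(j)/P_u(j)$. Pass to a subsequence on which $(w(j),h_n(j))$ converges in law under $P_u$ to $(w,h)$. Write $N_a=w_a/\pi_a$, so that $\mathbb EN_a=1$.

After weighting by $N_c$, the pair $(\log N_c,h/N_c)$ has the law of $(L,r)$. By (3) and (8), $\mathbb E[h;N_c>0]=\mathbb Er=1$. Fatou's lemma gives $\mathbb Eh\le1$. Hence $h=0$ on $\{N_c=0\}$, and $h_n$ is uniformly integrable.

**Step 2: Run the embedding on Wiener space.** Let $W$ be a Brownian motion on $[0,3]$ under a measure $\mathbb P$. In this subsection let

$$X_t=\int_1^{2-1/(1+t)}\frac{dW_v}{2-v}-\frac t2,$$

which is a Brownian motion with drift $-1/2$. Apply the stopping rule from (ii) to this path, using $\Phi(W_1)$ as its uniform variable. The resulting $\tau$ may be infinite.

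Set $N=e^{X_\tau}1_{\{\tau<\infty\}}$. By Girsanov's theorem, $\mathbb EN=1$, and under $N\cdot\mathbb P$ the pair $(X_\tau,\tau)$ has the law of $(L,\tau)$ in (ii).

Use $W_3-W_2$ for the following further draws.

- If $\tau<\infty$, put $L=X_\tau$ and draw $r$ given $(L,\tau)$ from the coupling in (ii). Then draw $w$ given $(L,r)$ from the weighted law in Step 1, and put $h=Nr$.
- If $\tau=\infty$, draw $(w,h)$ from the law in Step 1 conditioned on $N_c=0$.

Then $N_c=N$, and under $\mathbb P$ the pair $(w,h)$ has the law in Step 1. Define $H=N^{1+\omega}e^{-\lambda\tau}$, with $H=0$ when $\tau=\infty$. Under $N\cdot\mathbb P$, the variables $w$ and $\tau$ are independent given $(L,r)$, and $N$ is a function of $w$. So (3) yields

$$\mathbb E[H\mid w,h]=h.\tag{11}$$

**Step 3: Represent the classes by drifts.** Fix $\gamma\in(0,1)$ and put $N_a^\gamma=(1-\gamma)N_a+\gamma$. This variable has mean one and is bounded above and away from zero. Martingale representation gives predictable $\varphi_a$ with $\mathbb E\int\varphi_a^2<\infty$ and

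$$N_a^\gamma=\mathcal E(\varphi_a):=\exp\Big(\int\varphi_a\,dW-\tfrac12\int\varphi_a^2\Big).$$

The martingale $\mathbb E[N\mid\mathcal F_v]$ is constant on $[0,1]$ and on $[2,3]$. In between it equals $e^{X_{t\wedge\tau}}$ in the clock of Step 2. Thus

$$\int\varphi_c^2=\int_0^\tau\Big(\frac{(1-\gamma)e^{X_t}}{(1-\gamma)e^{X_t}+\gamma}\Big)^2dt\ \uparrow\ \tau\qquad(\gamma\downarrow0).$$

Put

$$H^\gamma=\mathcal E((1+\omega)\varphi_c)=(N_c^\gamma)^{1+\omega}\exp\Big(-\lambda\int\varphi_c^2\Big).$$

The same identity at intermediate times shows that this exponential local martingale is bounded by $\pi_c^{-1-\omega}$. Hence $\mathbb EH^\gamma=1$, and $H^\gamma\to H$ in $L^1$ as $\gamma\to0$.

**Step 4: Build the deep block.** Divide $[0,3]$ into $D=D_n$ equal intervals. Let $Y\sim\mathcal N(0,\mathrm{Id}_D)$ be the normalized increments of $W$. Choose step processes $\varphi_a^D\to\varphi_a$ in $L^2(dv\times\mathbb P)$ whose value on interval $d$ is a bounded continuous function of $Y_{<d}$. These exist because simple predictable processes with bounded continuous cylindrical coefficients are dense, and their times can be rounded down to the grid.

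Give all heads variance one. Let $\mu_u=0$, and let $\mu_a$ at token $d$ be $\sqrt{3/D}$ times the value of $\varphi_a^D$ on interval $d$. Then $(q_a/q_u)(Y)=\mathcal E(\varphi_a^D)$ and $(g/q_u)(Y)=\mathcal E((1+\omega)\varphi_c^D)$. The Itô isometry and Scheffé's lemma give

$$\log\frac{q_a}{q_u}(Y)\to\log N_a^\gamma,\qquad \frac g{q_u}(Y)\to H^\gamma\qquad\text{in }L^1.\tag{12}$$

**Step 5: Build the tokenizer.** By Step 1, we can couple $j_n\sim P_u$ with $(w,h)$ so that $(w(j_n),h_n(j_n))\to(w,h)$ in $L^1$. Take $j_n$ conditionally independent of $W$ given $(w,h)$.

Choose a large box in token space and a fine grid on it. Let $Y'=Y$ if $Y$ is in the box. Otherwise draw $Y'$ independently from the Gaussian conditioned on the box. Cut each grid cell into slabs with volumes proportional to $\Pr(j_n=j,\ Y'\in\text{cell})$. Give these slabs the tags $j$, with those probabilities as weights. This is a chart, and we take $f$ from Lemma 5.

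Let $\hat Y$ be uniform on the slab selected by $(j_n,Y')$. Then $(j_n,\hat Y)$ has the joint law of the image and the tokens of a sample from $P_u$. The density $\hat q$ of $\hat Y$ is the cell average of the conditioned Gaussian.

The functions in (12) are continuous and Gaussian-integrable, and $\hat Y$ lies in the same cell as $Y'$. For each $n$, choose the box large and then the grid fine, so that:

- $|\log(\hat q/q_u)|\le1/n$ on the box;
- replacing $Y$ by $\hat Y$ in (12) changes each variable by at most $1/n$ in $L^1$.

**Step 6: Check the loss and the guided law.** First, $\mathrm{KL}(P_u\|Q_u)\le1/n$. Next, with $N_{a,n}=w_a(j_n)/\pi_a$,

$$\mathrm{KL}(P_a\|Q_a)=\mathbb E\Big[N_{a,n}\log\frac{N_{a,n}\,\hat q(\hat Y)}{q_a(\hat Y)}\Big]\longrightarrow\mathbb E\Big[N_a\log\frac{N_a}{N_a^\gamma}\Big]\le-\log(1-\gamma).$$

For every image $j$,

$$\bar G_n(j)=\mathbb E\big[(g/\hat q)(\hat Y);\,j_n=j\big],\qquad T_n(j)=\mathbb E[h_n(j_n);\,j_n=j].$$

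By (11) and conditional independence, $\mathbb E[H;j_n=j]=\mathbb E[h;j_n=j]$. Therefore

$$\limsup_n\sum_j|\bar G_n(j)-T_n(j)|\le\mathbb E|H^\gamma-H|.$$

The same sum bounds the guided mass outside the data cubes. Letting $\gamma\to0$ completes the proof. □

### A.5 Proof of Theorem 2

**(a)** Appendix A.2 uses the targets only to deduce (3), so (10) holds along subsequences of any well-trained sequence. Here $L=I$, and (8) forces $\tau=\tau_I$ in every subsequential limit. Thus (10) holds along the whole sequence, and $\tilde R_n\to R_I$ in law under $P_c$.

Since $P_c$ has no atoms, the supremum of $\mathbb E_{P_c}[\tilde R_n;A]$ over $P_c(A)\le p$ is the integral of the quantile function of $\tilde R_n$ over $[1-p,1]$. By bounded convergence it tends to $\Gamma_I(p)$.

**(b)** If the claim fails, there are counterexamples $T_n$ with $D_n\to\infty$. Since $\Gamma_I(0)=0$, we have $T_n\ll P_c$. For every $k>0$,

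$$\mathbb E_{P_c}(r_n-k)_+=\max_A\{T_n(A)-kP_c(A)\}\le\mathbb E(R_I-k)_+.$$

So $r_n\le e^{\omega I}$, and any subsequential limit $r$ has mean one and satisfies the same inequalities. By Strassen's theorem (1965), equal means and these inequalities give a coupling with $\mathbb E[R_I\mid r]=r$. This is condition (ii) of Theorem 1 with $\tau=\tau_I$, a contradiction. □

### A.6 Proof of Theorem 3

Index abstract images by pairs $j=(w,i)$, where $w$ is the posterior vector and $i\in\mathbb N$. A data set is then a finitely supported probability measure $\varpi$ with $\sum_j\varpi(j)w(j)=\pi$. Let $\Psi(\varpi)$ be the limiting output of the rule.

**Step 1: $\Psi$ is affine.** Every data set has a well-trained sequence of models given by charts, with one model in each dimension $D\ge2$. To obtain it, realize $w(j)$ as any function of $W$ and repeat the parts of Steps 3–6 of Appendix A.4 that concern the loss. Take such models $\mathcal M_0$ and $\mathcal M_1$, of the same dimension, for data sets $\varpi_0$ and $\varpi_1$.

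Choose a symmetric step density $\nu$, with finitely many intervals and a breakpoint at zero, such that $\mathrm{KL}(\nu\|\mathcal N(0,1))\le1/D$. For $b,b'\in\{0,1\}$, define a model $\mathcal M_{bb'}$ in dimension $D+1$ as follows.

- All its heads predict $\mathcal N(0,1)$ for the first token $y_0$.
- If $y_0<0$ it continues with the heads of $\mathcal M_b$, and otherwise with those of $\mathcal M_{b'}$.
- Its chart consists of products of an interval of $\nu$ with a box of the selected chart, with product weights and the same tags.

Lemma 5 supplies the tokenizer. Both data sets have prior $\pi$, so $y_0$ has density $\nu$ under every class. By the chain rule, the excess loss of $\mathcal M_{bb'}$ on $(\varpi_b+\varpi_{b'})/2$ is at most $2/D$ plus the average of the two original losses. All four sequences are therefore well trained.

The rule draws $y_0$ in the same way in all four models. Given $y_0$ and the private randomness, the rest of the run and the output tag depend only on the selected submodel. Hence the output laws satisfy

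$$\mathrm{out}(\mathcal M_{01})+\mathrm{out}(\mathcal M_{10})=\mathrm{out}(\mathcal M_{00})+\mathrm{out}(\mathcal M_{11}).$$

In the limit, $2\Psi((\varpi_0+\varpi_1)/2)=\Psi(\varpi_0)+\Psi(\varpi_1)$. A bounded midpoint-affine function on a segment is affine. So $\Psi$ extends by homogeneity to an additive, mass-preserving map on the cone of positive multiples of data sets.

**Step 2: Each image has a fixed multiplier.** Let $\varpi$ and $\varpi'$ in the cone have equal mass at $j$. Let $\tilde\varpi$ and $\tilde\varpi'$ be obtained by moving that mass to one other image with the same posterior. Then

$$\varpi+\tilde\varpi'=\varpi'+\tilde\varpi.$$

Both $\Psi(\tilde\varpi)$ and $\Psi(\tilde\varpi')$ vanish at $j$, since outputs lie on the data. Additivity gives $\Psi(\varpi)(j)=\Psi(\varpi')(j)$. By homogeneity, $\Psi(\varpi)(j)=\chi(j)\varpi(j)$ for some $\chi(j)\ge0$ that does not depend on $\varpi$.

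**Step 3: The multiplier is linear in the posterior.** Fix images $e_a$ with one-hot posteriors. For large $t$, both

$$\delta_j+\sum_a\big(t\pi_a-w_a(j)\big)\delta_{e_a}\qquad\text{and}\qquad t\sum_a\pi_a\delta_{e_a}$$

lie in the cone and have mass $t$. Their outputs also have mass $t$. Subtracting gives $\chi(j)=\sum_aw_a(j)\chi(e_a)$. With $\alpha_a=\pi_a\chi(e_a)$, we conclude that $\Psi(\varpi)=\sum_a\alpha_aP_a$ and $\sum_a\alpha_a=1$. □

### A.7 Proof of Theorem 4

Work under $Q_c$. In Steps 1–3 the model is ordered.

**Step 1: Interpolate without upward jumps.** If $s=1$, then $\ell_d$ is the time-one value of $mB_t+m^2t/2$. If $s<1$, put $\beta=1-s$ and $z_*=sm/\beta$. Completing the square gives $\ell_d=b-\frac\beta2(z-z_*)^2$ for a constant $b$. Its Laplace transform yields, for $\theta>-1/\beta$,

$$\Lambda_d(\theta)=b\theta+\int_0^\infty(e^{-\theta v}-1)\,\nu(dv),\qquad \nu(dv)=\Big(\frac1{2v}+\frac{z_*^2}{2\beta}\Big)e^{-v/\beta}\,dv.$$

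So $\ell_d$ is the time-one value of a Lévy process with drift $b$ and downward jumps of intensity $\nu$. Since $\Lambda_d(-1)=0$, we have $b=\int(e^v-1)\,\nu(dv)$.

During $[d-1,d]$, run the appropriate process. Then draw $y_d$ from its conditional law given the endpoint $\ell_d$. The tokens still have law $Q_c$, and $L_t$ has no upward jumps.

Let $S_t$ start at zero and grow at rate $\Lambda_d(\omega)/\lambda\ge0$ during step $d$. Both $e^{-L_t}$ and $Z_t=e^{\omega L_t-\lambda S_t}$ are martingales, and $Z_D=dG/dQ_c$. Let $\rho$ be the first time $L$ reaches $J$, and let $E=\{\rho\le D\}$.

**Step 2: Compare with Brownian motion.** We show that for every $k>0$,

$$\mathbb E(Z_{\rho\wedge D}-k)_+\le\mathbb E(R_J-k)_+.\tag{13}$$

Fix $J'>J$, write $k=e^{\omega J'-\lambda t_*}$, and set $F_v(i,t)=0$ for $t\le0$. Define

$$V(i,t)=\mathbb E\big(e^{\omega J'-\lambda(t+\tau_i)}-k\big)_+=e^{\omega(J'-i)-\lambda t}F_{1/2+\omega}(i,t_*-t)-kF_{1/2}(i,t_*-t).$$

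This function is smooth for $i>0$ and bounded for $t\ge0$. The backward equation for $X$, followed by differentiation under the expectation, gives

$$U:=V_{ii}-V_i=-2V_t=2\lambda\,e^{\omega(J'-i)-\lambda t}F_{1/2+\omega}(i,t_*-t).$$

Passage times increase with the level, so $e^{\omega i}U(i,t)$ is nonincreasing in $i$.

Consider the process $V(J'-L_t,S_t)$. During a Brownian step its generator is $m^2(V_t+U/2)=0$. During a jump step it is

$$\int\big[V(i+v,t)-V(i,t)-(e^v-1)V_i(i,t)\big]\nu(dv)+\frac{\Lambda_d(\omega)}\lambda V_t(i,t).\tag{14}$$

Every $C^2$ function $\psi$ satisfies

$$\psi(i+v)-\psi(i)-(e^v-1)\psi'(i)=\int_0^v(e^{v-y}-1)(\psi''-\psi')(i+y)\,dy.$$

Taking $\psi(i)=e^{-\omega i}$ at $i=0$ shows that

$$\Lambda_d(\omega)=2\lambda\int\!\!\int_0^v(e^{v-y}-1)e^{-\omega y}\,dy\,\nu(dv).$$

Taking $\psi=V(\cdot,t)$ then turns (14) into

$$\int\!\!\int_0^v(e^{v-y}-1)\big[U(i+y,t)-e^{-\omega y}U(i,t)\big]\,dy\,\nu(dv)\le0.$$

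Up to time $\rho$ we have $J'-L_t\ge J'-J>0$. By Itô's formula, the stopped process is a bounded supermartingale. Jensen's inequality gives $V(J'-L_t,S_t)\ge(Z_t-k)_+$. Hence

$$\mathbb E(Z_{\rho\wedge D}-k)_+\le V(J',0)=\mathbb E(R_{J'}-k)_+.$$

Letting $J'\downarrow J$ proves (13).

**Step 3: Ordered models.** By optional stopping and (13),

$$G(A)\le\mathbb E[Z_{\rho\wedge D};A\cup E]\le k\big(Q_c(A)+\Pr(E)\big)+\mathbb E(R_J-k)_+.$$

Bound $\Pr(E)$ by (7) and minimize over $k$. This proves (a).

**Step 4: Arbitrary variances.** Let $q'_{u,d}$ have mean $\mu_u$ and standard deviation $\max(\sigma_u,\sigma_c)$. Clipped guidance is ordinary guidance for the ordered pair $(q_c,q'_u)$. Apply Steps 1–2 to this pair with $J=I+x+2$, and write $L'$ and $\ell'_d$ for its evidence.

The process $e^{L'_d-L_d}$ is a supermartingale under $G^{\rm clip}$. It is unchanged when $s\le1$, and when $s>1$ its factor has conditional mean

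$$\int g_d\,\frac{q_{u,d}}{q'_{u,d}}=\exp\Big(\tfrac12(1+\omega)^2m^2(1/s-1)\Big)\le1.$$

So $G^{\rm clip}(\max_d(L'_d-L_d)>x)\le e^{-x}$. Let $E_0\subset E$ be the event that $L'$ first reaches $J$ during a step $d$ with $L'_{d-1}-L_{d-1}\le x$. Applying the argument of Step 3 to $(A\setminus E)\cup E_0$ gives

$$G^{\rm clip}(A)\le\Gamma_J\big(Q_c(A)+\Pr(E_0)\big)+e^{-x}.$$

It remains to bound $\Pr(E_0)$. Condition on a past in which $J$ has not been reached. Put $y=J-L'_{d-1}>0$, and let $E_d$ be the event of reaching $J$ during step $d$. We claim that

$$\Pr(E_d)\le13\Pr(E_d,\ \ell_d\ge y-1).\tag{15}$$

If $s\le1$, then $\ell_d=\ell'_d$. The increment $\Delta$ remaining after the hit satisfies $\mathbb Ee^{-\Delta}=1$, so $\Delta\ge-1$ with probability at least $1-e^{-1}$. This gives (15).

If $s>1$ and $m=0$, there is no hit. Otherwise assume $m>0$ by symmetry, and write $\{\ell'_d\ge y\}=\{z\ge z_0\}$. The interpolation is Brownian with positive drift, so $\Pr(E_d)\le2\Pr(z\ge z_0)$. When $z\ge1$,

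$$\ell_d-\ell'_d=\tfrac12\big[(s-1)(z+m)^2-\log s\big]\ge0.$$

Thus $z\ge\max(z_0,1)$ implies both $E_d$ and $\ell_d\ge y$. This event has probability at least $0.158\Pr(z\ge z_0)$, which gives (15).

If also $L'_{d-1}-L_{d-1}\le x$, the event on the right of (15) implies $L_d\ge J-x-1=I+1$. Sum over the disjoint possibilities for the hitting step and apply (7):

$$\Pr(E_0)\le\frac{13\,\delta}{1-e^{-1}}\le21\delta.$$

This proves (b). □
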